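# Touring with a Minimum Link Length – A Hardness Proof without Square Roots

Claude

*Autonomous unpublished manuscript*

**Abstract**

Polishchuk and Mitchell stated that the shortest tour of a sequence of convex bodies is weakly NP-hard to find when the lengths of its links are bounded from below. They outlined a reduction from PARTITION whose coordinates are sums of square roots.

We give a short, complete proof in which all data are integers, nothing is rounded, and the analysis rests on one polynomial identity. It covers the restricted case that they consider: the Euclidean plane, parallel segments of equal length, given start and goal points, and one lower bound common to all links.

The same proof shows that, unless P = NP, the optimal length cannot be approximated within a factor of $1+\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$.

## 1 Introduction

In a touring problem, a path must visit given bodies in a prescribed order and be as short as possible. Dror et al. [1] solve the problem for convex polygons in the plane and prove it NP-hard for non-convex ones. For convex bodies in $\mathbb{R}^d$ bounded by hyperplanes and spheres, Polishchuk and Mitchell [5] approximate the optimum by conic programming, in time polynomial in the problem size and $\log(1/\epsilon)$. Their program accommodates *upper* bounds on the link lengths. Their Theorem 1 says that *lower* bounds make the problem weakly NP-hard. That theorem is our subject.

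The argument outlined in [5] represents each number $a_i$ of a PARTITION instance by a vertical strip of width $\sqrt{L^2-a_i^2}$, where $L$ is the lower bound. (The width is printed there as $\sqrt{L-a_i^2}$.) A link of length exactly $L$ across this strip rises or falls by $a_i$. The widths are irrational in general, so the outline does not yet give a reduction to instances written in binary. Rounding them destroys the exact equalities on which it relies. One must then choose a precision, move the length threshold, and follow the rounding errors through the construction. These steps are not in [5], and we have not found them elsewhere.

We take from [5] the choice of PARTITION, the strips, and the idea of reading a subset from the slopes of the links. Encoding PARTITION by the directions of the links of a chain is an older idea; see Saxe [6] and the ruler folding problem of Hopcroft, Joseph and Whitesides [3]. What we change is the width, which becomes the integer $L-2a_i^2$. This amounts to the familiar replacement of a circle by its osculating parabola. It removes the square roots and the rounding step, and each direction of the reduction takes a few lines.

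The simplification concerns the standard model, with binary input. If exact square roots are admitted as input, the outline in [5] needs no estimates and is shorter than our proof, although it then proves a weaker statement.

## 2 Problem Formulation

An instance consists of points $s,t$, convex bodies $\mathcal{B}_1,\dots,\mathcal{B}_{K-1}$, and a bound $L>0$. A *tour* is a sequence of points $p_0=s,\ p_1,\dots,p_{K-1},\ p_K=t$ with $p_i\in\mathcal{B}_i$ for $1\le i<K$. Its $i$th *link* joins $p_{i-1}$ to $p_i$ and has Euclidean length $\ell_i$. The tour is *feasible* if $\ell_i\ge L$ for every $i$. The task is to find a feasible tour of minimum length $\ell_1+\dots+\ell_K$.

The only outside result we use is the NP-completeness of PARTITION [4], in the following form. Given positive integers $a_1,\dots,a_K$ in binary, with $K\ge2$, decide whether there are signs $\sigma_i\in\{-1,+1\}$ with $\sum_i\sigma_ia_i=0$. We call such a choice of signs a *partition*.

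## 3 Hardness Results

### 3.1 The Reduction

Given $a_1,\dots,a_K$, put

$$S=\sum_i a_i,\qquad L=4S^4,\qquad M=4S^2,\qquad b_i=L-2a_i^2>0 .$$

Let $x_i=b_1+\dots+b_i$, and take

$$s=(0,0),\qquad t=(x_K,0),\qquad \mathcal{B}_i=\{x_i\}\times[-MS,\,MS]\quad(1\le i<K).$$

The bodies are disjoint vertical segments of equal length. All data are integers, computable in polynomial time.

Write the $i$th link of a tour as the vector $(b_i,\,Mu_i)$, where $u_i$ is real. Since $s$ and $t$ are at the same height, $\sum_i u_i=0$. Since $M^2=4L$, we have $\ell_i^2=(L-2a_i^2)^2+4Lu_i^2$, that is,

$$\ell_i^2-L^2=4L\,(u_i^2-a_i^2)+4a_i^4. \tag{1}$$

The last terms have a small sum:

$$\sum_i 4a_i^4\le 4S^4=L. \tag{2}$$

**A partition gives a feasible tour of length at most $KL+\frac12$.** Take $u_i=\sigma_ia_i$. The resulting path ends at $t$ and its heights stay in $[-MS,MS]$, so it is a tour. By (1), $\ell_i^2-L^2=4a_i^4$. Hence $\ell_i\ge L$, and by (2),

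$$\sum_i(\ell_i-L)=\sum_i\frac{4a_i^4}{\ell_i+L}\le\frac{L}{2L}=\frac12 .$$

**A feasible tour of length at most $KL+1$ gives a partition.** The numbers $\ell_i-L$ are nonnegative and sum to at most $1$. Hence $\ell_i+L\le 2L+1$ for every $i$, and $\sum_i(\ell_i^2-L^2)\le 2L+1$. By (1), (2) and the triangle inequality,

$$4L\sum_i|u_i^2-a_i^2|\le(2L+1)+L<4L .$$

Let $\sigma_i=+1$ if $u_i\ge0$, and $\sigma_i=-1$ otherwise. Using $\sum_i u_i=0$ and then $|u_i|+a_i\ge1$, we get

$$\Big|\sum_i\sigma_ia_i\Big|=\Big|\sum_i\sigma_i\big(a_i-|u_i|\big)\Big|\le\sum_i\big|a_i-|u_i|\big|\le\sum_i|a_i^2-u_i^2|<1 .$$

The left-hand side is an integer, so it is $0$.

Thus a partition exists if and only if some feasible tour has length at most $KL+1$. This proves the theorem of [5] in the following form.

**Theorem 1** *The touring problem with a lower bound on the link lengths is weakly NP-hard, that is, NP-hard for input written in binary. This holds even in the Euclidean plane, when the bodies are disjoint parallel segments of equal length, the start and goal points are given, the bound is the same for all links, and all data are integers.*

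### 3.2 Approximation

Every instance constructed above has a feasible tour. Indeed, putting $p_i$ at height $(-1)^iMS$ for $1\le i<K$ makes every $|u_i|\ge S\ge a_i$, so $\ell_i\ge L$ by (1). By compactness, the optimal length $\mathrm{OPT}$ is attained. It is at most $KL+\frac12$ if a partition exists, and greater than $KL+1$ otherwise.

Let $\epsilon=1/(2KL+1)$, so that $(1+\epsilon)(KL+\frac12)=KL+1$. A number $V$ with $\mathrm{OPT}\le V\le(1+\epsilon)\,\mathrm{OPT}$ then satisfies $V\le KL+1$ exactly when a partition exists. Since $\log(1/\epsilon)=O(\log K+\log S)$, we obtain the following.

**Corollary 2** *Unless P = NP, no algorithm computes a rational $V$ with $\mathrm{OPT}\le V\le(1+\epsilon)\,\mathrm{OPT}$ in time polynomial in the input size and $\log(1/\epsilon)$. This holds even for instances that have a feasible tour and obey all the restrictions in Theorem 1.*

## 4 Discussion and Open Problems

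The conic program of [5] is an approximation algorithm, and hardness of the exact problem does not by itself exclude a similar algorithm for lower bounds. Corollary 2 excludes one unless P = NP.

The estimates in Section 3.1 are needed only because we insist on both a common bound and the Euclidean metric. If each link may have its own bound, take $s=t=0$ on the line, let every body be $[-S,S]$, and bound the $i$th link from below by $a_i$. A feasible tour of length at most $S$ then has steps $\pm a_i$, so it exists exactly when a partition does. This is essentially the classical argument of [3, 6]. If the bound is common but the metric is $L_1$, use our construction with $M=1$, $L=S+1$ and $b_i=L-a_i$. Then $\ell_i=L+|u_i|-a_i$, so a feasible tour of length at most $KL$ exists exactly when a partition does.

We do not claim membership in NP, since a Euclidean tour length is a sum of square roots; see [2] for this difficulty. Also, the relative gap in our reduction can be exponentially small in the input size. The proof therefore leaves two questions open for parallel segments with a common bound. Is the problem strongly NP-hard? Can it be approximated within $1+\epsilon$ in time polynomial in the input size and $1/\epsilon$?
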